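# μBO: Encoding User Beliefs Exactly in the Prior Mean for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of Bayesian optimization (BO) can often state a probability distribution for the location of the optimum. Existing methods treat this belief as separate from the Gaussian process (GP) prior: they reweight the acquisition function, alter the kernel, or give up Gaussianity. We prove that a change of prior mean suffices. For any belief and any kernel satisfying mild conditions, on a bounded or unbounded domain, there is a prior mean under which the minimizer of the GP has exactly the stated distribution. For standard kernels, this mean is unique up to a constant. We determine its size up to universal constants, through a pointwise majorizing measure theorem. The resulting method, μBO, works with any acquisition function and needs no decay schedule. We bound its regret under Thompson sampling in terms of the belief rather than the search space, give a calibration algorithm that is robust to wrong beliefs, and derive the acquisition weighting of πBO as a limit of exact inference.

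## 1 Introduction

Bayesian optimization is a standard approach to optimizing expensive functions, such as the validation loss of a learning algorithm. It asks the user for a prior over functions. Practitioners usually know something else, namely which configurations are likely to be best.

Hvarfner et al. (2022) formalized this knowledge as a distribution $\pi$ over the optimum, and argued that the GP prior is a poor vehicle for it. Their method, πBO, multiplies the acquisition function by $\pi^{\beta/n}$. It performs well, but it is restricted to myopic acquisition functions, its decay is chosen by hand, and its analysis does not show that a good belief helps. Hvarfner et al. (2024) later stated the underlying goal: a prior over functions whose optimizer has distribution exactly $\pi$.

We show that this goal can always be met by a GP with the user's own kernel. For standard kernels, beliefs over the optimum and prior means are two parametrizations of the same family of models.

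**Our contributions** Following the background in Section 2:

1. We prove that every belief is induced by an essentially unique prior mean. We determine that mean, up to constants, from the mass the belief assigns to small balls (Section 3).
2. We bound the regret of Thompson sampling under this mean using only the belief and the kernel (Section 4.1).
3. We construct means that match the belief approximately, or exactly on finitely many regions, and preserve the optimal rate of Expected Improvement however wrong the belief is (Section 4.2).
4. We find the sharp tail behaviour of the mean and recover the πBO weighting from it (Section 4.3).

## 2 Background and Related Work

### 2.1 Black-box Optimization

We minimize a function $f$ over a closed, possibly unbounded set $\mathcal X\subset\mathbb R^d$ with at least two points. A *belief* is any Borel probability measure $\pi$ on $\mathcal X$. It need not have a density or full support.

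### 2.2 Bayesian Optimization

**Model** Let $g\sim\mathcal{GP}(0,k)$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and norm $\|\cdot\|$. Write $k_x=k(x,\cdot)$ and

$$\rho(x,y)=\big(\mathbb E(g(x)-g(y))^2\big)^{1/2}=\|k_x-k_y\|.$$

We assume throughout that $g$ has continuous paths, that $k(x,x)\le1$, and that $\rho$ is a metric inducing the topology of $\mathcal X$. Closed $\rho$-balls are denoted $B(x,r)$.

We call $k$ *universal* if $\mathcal H$ uniformly approximates every compactly supported continuous function. Matérn and squared exponential kernels, taken with unit variance, have all these properties (Sriperumbudur et al., 2011).

The prior is $f=\mu+g$, and observations are $y_t=f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Given data $\mathcal D_n$, the posterior mean and variance are $m_n$ and $s_n^2$.

**Acquisition Functions** With incumbent value $f_n^*$ and $\xi\sim\mathcal N(0,1)$, Expected Improvement is $\mathrm{EI}_n(x)=\mathbb E(f_n^*-m_n(x)-s_n(x)\xi)^+$. Thompson sampling (TS) draws $x_{n+1}$ from the posterior law of the minimizer.

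### 2.3 Related Work

**Beliefs over the Optimum** Souza et al. (2021) combine the belief and the model in a pseudo-posterior. Ramachandran et al. (2020) warp the inputs, which changes the kernel. ColaBO (Hvarfner et al., 2024) reweights sample paths by the belief density at their optimizer. The result is not Gaussian, and its optimizer law is proportional to that density times the optimizer law of the original GP. Fehring et al. (2025) prove acceleration for an extension of πBO, assuming that the queries concentrate. Shahriari et al. (2016) use quadratic prior means heuristically on unbounded domains.

**Inverting the Law of an Optimizer** On finite domains, Theorem 1 is the inversion theorem of discrete choice theory (Hotz & Miller, 1993; Norets & Takahashi, 2013). For linear kernels it corresponds to the theorem of Brenier (1991) and McCann (1995). On compact domains, existence can also be deduced from Kantorovich duality. To cover unbounded domains without moment conditions, we use a limiting argument in the spirit of McCann.

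**Majorizing Measures** Fernique and Talagrand (see Talagrand, 1987) characterized $\mathbb E\sup g$ through the integral in Eq. (2) below. Bednorz (2012) relates that integral to the law of the maximizer of a centered process. Liu (2025) characterizes the largest value of $\mathbb E g(Z)$ over couplings with $Z\sim\pi$. These results concern averages over the domain. Xu (2026) gives pointwise envelopes for $g$ itself. Theorem 2 instead estimates the solution of the inverse problem pointwise.

## 3 Methodology

### 3.1 Belief-calibrated Prior Mean

A *mean* is a lower semicontinuous function $\mu:\mathcal X\to(-\infty,\infty]$, not identically $\infty$, such that $\mu+g$ almost surely attains its minimum. The last condition is automatic on compact domains. The value $\infty$ lets a belief exclude a region.

The minimizer is almost surely unique (Lemma 1), and we denote its law by $\pi_\mu$. We say that $\mu$ is *calibrated* to $\pi$ if $\pi_\mu=\pi$. Adding a constant does not change $\pi_\mu$, so we may *normalize* $\mu$ by $\mathbb E\min f=0$. Then

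$$\mu(x)=\mathbb E[f(x)-\min f].\tag{1}$$

μBO is ordinary BO with a calibrated mean. The posterior stays Gaussian and the belief is updated by Bayes' rule. Non-myopic acquisition functions, such as Entropy Search, therefore need no modification.

### 3.2 Computing the Mean

On compact domains, Algorithm 1 calibrates the mean approximately, without evaluating the objective. It raises the mean where the model places the optimum and lowers it where the user does. Similar updates appear in perturb-and-MAP learning (Papandreou & Yuille, 2011) and stochastic optimal transport (Genevay et al., 2016).

> **Algorithm 1: Calibration**
>
> **Input:** belief $\pi$, tolerance $\varepsilon$, and $G=\mathbb E\max g$.
>
> 1. Set $\mu_0=0$, $\eta=\varepsilon^2/4$ and $J=\lceil 8G/\varepsilon^4\rceil$.
> 2. For $j=0,\dots,J-1$:
>    - Draw $z_j\sim\pi$ and $g_j\sim\mathcal{GP}(0,k)$ independently.
>    - Set $\hat z_j=\arg\min(\mu_j+g_j)$ and $\mu_{j+1}=\mu_j+\eta(k_{\hat z_j}-k_{z_j})$.
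> 3. Return $\hat\mu$, chosen uniformly from $\mu_0,\dots,\mu_{J-1}$.

### 3.3 Theoretical Analysis

All proofs are in Appendix A.

**Theorem 1.** *Every belief $\pi$ has a calibrated mean. Any two calibrated means differ by a constant $\pi$-almost everywhere. If $k$ is universal, they differ by a constant everywhere. In that case $\mu\mapsto\pi_\mu$ is a bijection from means modulo constants onto all probability measures on $\mathcal X$.*

The equation $\pi_\mu=\pi$ is nonlinear and nonlocal. Nevertheless, the size of its solution can be read off the belief. Define

$$I_\pi(x)=\int_0^2\sqrt{\log\frac1{\pi(B(x,r))}}\;dr.\tag{2}$$

**Theorem 2.** *Let $\mu$ be a normalized mean calibrated to $\pi$, and let $D\le2$ be the $\rho$-diameter of the support of $\pi$.*

*(a) For every $x\in\mathcal X$, we have $\mu(x)\le9\,I_\pi(x)$.*

*(b) There is a universal constant $C$ such that, for every $t>0$,*

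$$\pi\big\{x:\ I_\pi(x)>C(\mu(x)+D)+Dt\big\}\le e^{-t^2}.$$

*(c) If $k$ is Matérn with smoothness $\nu<1$, then $I_\pi(x)\le C_{k,d}\,(\mu(x)+1)$ for every $x\in\mathcal X$.*

By Eq. (1), a belief about location thus determines the expected suboptimality of each configuration. Parts (a) and (b) hold with the same constants for every kernel, belief and dimension. In the setting of (c), $\mu(x)$ is finite if and only if the integral (2) converges.

The exceptional set in (b) cannot be removed. Take $\mathcal X=\{0,\dots,N\}$, with $g(0)=0$, the other values independent standard normal, and $\mu$ constant. Then $\mu(0)\le\sqrt{2\log(N+1)}$, while $\pi_\mu(\{0\})=2^{-N}$ gives $I_{\pi_\mu}(0)\ge\sqrt{N\log2}$.

## 4 Results

### 4.1 Benefit of an Informative Belief

Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of the integral operator of $k$ on $L^2(\pi)$. For $\sigma>0$, define

$$\varepsilon_n^2=\frac{1+\sigma^2}{n}\sum_i\log\Big(1+\frac{n\lambda_i}{\sigma^2}\Big),\qquad H_\pi(r)=\int\log\frac1{\pi(B(x,r))}\,\pi(dx).$$

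**Theorem 3.** *Suppose that $\int_0^2\sqrt{H_\pi(r)}\,dr<\infty$ and $f\sim\mathcal{GP}(\mu,k)$, with $\mu$ calibrated to $\pi$. Then every query of TS has marginal law $\pi$, and for every $n\geq 1$,*

$$\mathbb E[f(x_n)-\min f]\le12\int_0^{\varepsilon_n}\sqrt{H_\pi(r)}\,dr.$$

Since $\sum_i\lambda_i\le1$, the bound tends to zero. The usual analysis (Srinivas et al., 2010; Russo & Van Roy, 2014) uses the maximum information gain over $\mathcal X$. For Matérn and squared exponential kernels on $\mathbb R^d$, that quantity is linear in $n$ and yields no convergence.

Here the search space does not appear. For example, take a squared exponential kernel and a Gaussian belief on all of $\mathbb R^d$. Then $n\varepsilon_n^2=O(\log^{d+1}n)$ (Seeger et al., 2008) and $H_\pi(r)=O(\log(1/r))$, so the regret is $O(n^{-1/2}\log^{d/2+1}n)$.

The bound also tolerates a misplaced belief. Suppose that the minimizer actually has law $\pi'\le L\pi$, with the conditional law of $f$ given its minimizer unchanged. Regret is nonnegative, so the bound grows by at most the factor $L$.

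### 4.2 Robustness of μBO

For guarantees on every fixed objective in $\mathcal H$, we use means that lie in $\mathcal H$. These cannot match all beliefs exactly, because $\pi_\mu$ then has the same null sets as $\pi_0$. They can match any belief approximately, and any finite list of regional probabilities exactly. Write $\mathrm{MMD}(\pi,\pi')=\|\int k_x\,(\pi-\pi')(dx)\|$ for the maximum mean discrepancy.

**Theorem 4.** *Let $\mathcal X$ be compact.*

*(a) For every belief, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{MMD}(\pi_{\hat\mu},\pi)^2\le\varepsilon^2,\qquad\mathbb E\|\hat\mu\|^2\le4G^2/\varepsilon^2+2G.$$

*(b) Let $k$ be universal, and let $A_1,\dots,A_N$ partition $\mathcal X$ into Borel sets with nonempty interior in $\mathcal X$. For any positive $p_1,\dots,p_N$ summing to one, some $\mu\in\mathcal H$ has $\pi_\mu(A_i)=p_i$ for all $i$.*

**Corollary 1.** *Let $\mathcal X$ be compact, $k$ Matérn with smoothness $\nu$, and $\sigma=0$. With any fixed mean $\mu\in\mathcal H$, such as those of Theorem 4, EI satisfies*

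$$\sup_{\|f\|\le R}\,(f_n^*-\min f)=O(n^{-\nu/d}).$$

*The constant depends on the belief only through $\|\mu\|$.*

This is the minimax rate (Bull, 2011). It was established for standard EI by Vázquez and Petit, as reported in Wang et al. (2026). The corollary shows that calibration preserves it. Unlike the guarantee for πBO, it allows the belief to vanish near the optimum.

### 4.3 Comparison of μBO against πBO

**Theorem 5.** *Let $\mathcal X=\mathbb R^d$ and let $k$ be Matérn or squared exponential. Let the belief have density $\pi(x)=e^{-V(x)}$ with $V$ continuous. Suppose that, as $|x|\to\infty$, $V(x)\to\infty$ and $V(x+y)/V(x)\to1$ locally uniformly in $y$. Then the calibrated mean satisfies*

$$\mu(x)=(1+o(1))\sqrt{2\log(1/\pi(x))}\qquad(|x|\to\infty).$$

For a Gaussian belief, the mean is asymptotic to the Mahalanobis distance from the mode. It grows linearly, in contrast to the quadratic means used heuristically.

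**Corollary 2.** *In the setting of Theorem 5, fix any data $\mathcal D_n$ and incumbent value. Let $\mathrm{EI}_n^\mu$ and $\mathrm{EI}_n^0$ be EI under the calibrated mean and the zero mean. Then*

$$\mathrm{EI}_n^\mu(x)=\mathrm{EI}_n^0(x)\,\pi(x)^{1+o(1)}\qquad(|x|\to\infty).$$

Exact inference therefore reproduces the multiplicative form of πBO far from the data, with exponent one for every $n$. Observations do not weaken the belief in regions about which they carry no information.

## 5 Conclusion and Future Work

Every belief over the optimum is induced by a GP prior mean, whose size is governed by the small-ball masses of the belief. User beliefs can therefore be handled within standard GP inference.

Our results are theoretical and assume fixed kernel hyperparameters. We do not prove a lower bound matching Theorem 3, and Corollary 1 does not cover exactly calibrated means outside $\mathcal H$. Characterizing the beliefs whose calibrated mean lies in $\mathcal H$ remains open.

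## A Proofs

### A.1 Preliminaries

We regard $g$ as a random element of the Polish space $C(\mathcal X)$ with locally uniform convergence. We use three standard facts (Bogachev, 1998, Chapters 2–4) and one theorem of Talagrand (1987). Here $\Phi$ is the standard normal distribution function.

**(G1) Expansion.** For any orthonormal basis $(e_i)$ of $\mathcal H$, we have $g=\sum_i\xi_ie_i$ almost surely, with independent standard normal $\xi_i$.

**(G2) Shifts.** For $h\in\mathcal H$, the laws of $g$ and $g+h$ have the same null sets, and their total variation distance is at most $\|h\|/2$. If $\mathbb P(g+h\in A)\ge1/2$, then $\mathbb P(g\in A)\ge\Phi(-\|h\|)$.

**(G3) Concentration.** Call a measurable, almost surely finite $W$ *$L$-Lipschitz* if $|W(g+h)-W(g)|\le L\|h\|$ for all $h\in\mathcal H$. Such a $W$ is integrable, and $\mathbb P(\pm(W-\mathbb EW)\ge t)\le e^{-t^2/(2L^2)}$ for each sign.

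**(G4) Majorizing measures.** If $S\ne\emptyset$ and $\mathbb E\sup_Sg\le u$, there is a probability measure $q$ on $S$ with $\int_0^\infty\sqrt{\log(1/q(B(x,r)))}\,dr\le C_0u$ for all $x\in S$. The constant $C_0$ is universal.

For a mean $\mu$, write $F_A=\inf_A(\mu+g)$ and $F=F_{\mathcal X}$. These are upper semicontinuous in $g$, hence measurable. If $\mu$ is finite somewhere on $A$, then $F_A$ is almost surely finite. It is also 1-Lipschitz, because $\sup|h|\le\|h\|$. In particular $F$ is integrable, which justifies the normalization.

The following is a version of Lemma 2.6 of Kim & Pollard (1990).

**Lemma 1.** *The minimizer $Z$ of $\mu+g$ is almost surely unique and measurable. For each $h\in\mathcal H$, almost surely $\frac{d}{dt}F(g+th)|_{t=0}=h(Z)$.*

*Proof.* The function $t\mapsto F(g+th)$ is concave, and $h(z)$ is a supergradient at $0$ for every minimizer $z$. Apply (G1) with $e_1=h/\|h\|$ and condition on $(\xi_i)_{i>1}$. A finite concave function is differentiable outside a countable set, so the derivative at $0$ exists almost surely. All minimizers therefore have the same value of $h$.

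Now let $h$ range over a basis. The map $x\mapsto(e_i(x))_i$ is a continuous injection on a $\sigma$-compact space, so it has a Borel inverse. This gives uniqueness and measurability. ∎

### A.2 Proof of Theorem 1

**Finitely supported beliefs.** Let $\pi=\sum_{i=1}^Np_i\delta_{z_i}$ with all $p_i>0$. Consider

$$a\mapsto\mathbb E\min_i(g(z_i)+a_i)-\sum_ip_ia_i,\qquad a\in\mathbb R^N.$$

This function is concave, invariant under adding constants, and at most $\min_ia_i-\sum_ip_ia_i$. It therefore has a maximizer. Ties have probability zero, so its $i$-th partial derivative is $\mathbb P(Z=z_i)-p_i$. At the maximizer, set $\mu(z_i)=a_i$ and $\mu=\infty$ elsewhere. This mean is calibrated.

**General beliefs.** Take finitely supported $\pi_j\to\pi$ weakly, with calibrated means $\mu_j$ and minimizers $Z_j$. By tightness, some compact $K$ has $\pi_j(K)\ge1/2$ for all $j$. Add constants so that $\min_K\mu_j=0$.

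Given a compact $K'\supset K$, choose $b$ with $\mathbb P(\max_{K'}g-\min_{K'}g\le b)>1/2$. This event meets $\{Z_j\in K\}$, and on the intersection

$$\mu_j(y)\ge\mu_j(Z_j)+g(Z_j)-g(y)\ge-b\qquad(y\in K').$$

So the $\mu_j$ are uniformly bounded below on compact sets.

By compactness of Γ-convergence (Dal Maso, 1993, Theorem 8.5), a subsequence has a lower semicontinuous limit $\mu$ in the following sense:

- $\liminf\mu_j(y_j)\ge\mu(y)$ whenever $y_j\to y$;
- every $y$ has a sequence $y_j\to y$ with $\mu_j(y_j)\to\mu(y)$.

The lower bound gives $\mu>-\infty$. Also $\mu\le0$ at any limit point of minimizers of $\mu_j$ on $K$, so $\mu\not\equiv\infty$.

The pairs $(g,Z_j)$ are tight. By the Prokhorov and Skorokhod theorems, along a further subsequence there are copies $(g_j,Z_j)$ converging almost surely to some $(g_\infty,Z_\infty)$. Here $g_\infty$ has the law of $g$ and $Z_\infty\sim\pi$. For any $y$, with $y_j$ as in the second property,

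$$(\mu+g_\infty)(Z_\infty)\le\liminf(\mu_j+g_j)(Z_j)\le\lim(\mu_j+g_j)(y_j)=(\mu+g_\infty)(y).$$

Thus $Z_\infty$ minimizes $\mu+g_\infty$. Hence $\mu$ is a mean, and $\pi_\mu=\pi$ by Lemma 1.

**Uniqueness almost everywhere.** Let $\mu,\mu'$ be calibrated to $\pi$. For the same $g$, let $Z,Z'$ be their minimizers and $F,F'$ their minima. Both means are finite $\pi$-almost everywhere, so we may put $u=\mu-\mu'$. Adding

$$(\mu+g)(Z)\le(\mu+g)(Z')\quad\text{and}\quad(\mu'+g)(Z')\le(\mu'+g)(Z)$$

gives $u(Z)\le u(Z')$. These two variables have the same law, so they are almost surely equal. Both inequalities are then equalities, and Lemma 1 gives $Z=Z'$.

Consequently $F-F'=u(Z)$. As a function of any one coordinate $\xi_i$, the difference $F-F'$ is Lipschitz, with derivative $e_i(Z)-e_i(Z')=0$ almost everywhere. So $\arctan(F-F')$ is unchanged by averaging over finitely many coordinates. By Kolmogorov's zero-one law it is constant. Thus $u=c$ on a set $S$ with $\pi(S)=1$.

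**Uniqueness everywhere.** Let $k$ be universal, $\mu(x)<\infty$ and $\delta>0$. Choose $r\in(0,\delta)$ and $M$ such that, with positive probability,

$$\sup_{|y-x|\le r}|g(y)-g(x)|\le\delta,\qquad(\mu+g)(x)-F<M-2\delta.\tag{3}$$

Take a continuous $\chi:\mathcal X\to[0,1]$ with $\chi(x)=1$ and $\chi(y)=0$ for $|y-x|>r$. Take $h\in\mathcal H$ with $\sup|h+M\chi|\le\delta$.

By (G2), $\mu+g+h$ almost surely has a minimizer $z\in S$. Comparing its values at $z$ and $x$ gives

$$(\mu+g)(z)\le(\mu+g)(x)-M(1-\chi(z))+2\delta.$$

On the event (3), $\chi(z)=0$ would imply $(\mu+g)(z)<F$, which is impossible. Hence $|z-x|\le r$ and $\mu'(z)+c=\mu(z)\le\mu(x)+3\delta$.

Letting $\delta\to0$, lower semicontinuity gives $\mu'(x)+c\le\mu(x)$. This is trivial when $\mu(x)=\infty$, and symmetry gives equality. ∎

### A.3 Proof of Theorem 2

**(a)** Assume $I_\pi(x)<\infty$. Put $r_j=2^{1-j}$ and $B_j=B(x,r_j)$, so that $B_0=\mathcal X$. Each $B_j$ has positive mass, so $\mu$ is finite somewhere on it.

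For $y\in B_j$ we have $|h(y)-h(x)|\le r_j\|h\|$. Thus $F_{B_j}-g(x)$ is $r_j$-Lipschitz, and

$$W_j=F_{B_j}-F_{B_{j-1}}\ge0$$

is $3r_j$-Lipschitz. Moreover, $W_j=0$ whenever $Z\in B_j$, an event of probability $\pi(B_j)$. The lower tail in (G3) therefore gives

$$\mathbb EW_j\le3r_j\sqrt{2\log\frac1{\pi(B_j)}}\le6\sqrt2\int_{r_{j+1}}^{r_j}\sqrt{\log\frac1{\pi(B(x,r))}}\,dr.$$

By lower semicontinuity, $F_{B_j}\uparrow f(x)$. Monotone convergence yields, for every $J\ge0$,

$$\mu(x)\le\mathbb EF_{B_J}+9\int_0^{r_J}\sqrt{\log\frac1{\pi(B(x,r))}}\,dr.\tag{4}$$

Taking $J=0$ proves (a).

**(b)** The case $D=0$ is trivial. For $l\ge1$, let $S_l=\{x\in\operatorname{supp}\pi:\mu(x)\le2^lD\}$. On $S_l$ we have $-g\le2^lD-F$, so by symmetry $\mathbb E\sup_{S_l}g\le2^lD$.

For each nonempty $S_l$, take $q_l$ from (G4), and put $q=\sum_l2^{-l}q_l$. If $l$ is the least index with $x\in S_l$, then $2^lD\le2(\mu(x)+D)$. Hence, for $\pi$-almost every $x$,

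$$\int_0^D\sqrt{\log\frac1{q(B(x,r))}}\,dr\le C_02^lD+D\sqrt l\le2(C_0+1)(\mu(x)+D).\tag{5}$$

We pass from $q$ to $\pi$ as in the competitive optimality of Shannon codes. If $x\in B(y,r)$, then $B(y,r)\subset B(x,2r)$. Therefore

$$\int\frac{q(B(x,r))}{\pi(B(x,2r))}\,\pi(dx)=\int q(dy)\int_{B(y,r)}\frac{\pi(dx)}{\pi(B(x,2r))}\le1.$$

Now put $r_j=2^{-j}D$. By Markov's inequality and a union bound, outside a set of $\pi$-measure at most $e^{-t^2}$,

$$\pi(B(x,r_j))\ge2^{-j}e^{-t^2}q(B(x,r_{j+1}))\quad\text{for all }j\ge1.$$

For such $x$ in the support,

$$I_\pi(x)\le\sum_{j\ge1}r_j\left(\sqrt{\log\frac1{q(B(x,r_{j+1}))}}+\sqrt j+t\right)\le4\int_0^D\sqrt{\log\frac1{q(B(x,r))}}\,dr+D(2+t).$$

Combining this with (5) proves (b).

**(c)** Assume $\mu(x)<\infty$. Constants $C$ now depend on $k$ and $d$. Let $U_j=\{y\in\mathcal X:|y-x|\le2^{-j}\}$.

The space $\mathcal H$ consists of restrictions of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. Rescaling a smooth bump therefore gives, for $j\ge0$, functions $0\le h_j\le1$ with

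$$h_j=1\text{ on }U_j,\qquad h_j=0\text{ outside }U_{j-1},\qquad\|h_j\|\le C2^{j\nu}.$$

Put $\psi_j=F_{U_j}$ for $j\ge0$, and $\psi_{-1}=\psi_{-2}=F$. The numbers $\delta_j=\mathbb E(\psi_j-\psi_{j-2})$ are nonnegative, and $\sum_{j\ge0}\delta_j\le2\mu(x)$.

Fix $n\ge0$ and $\eta>0$, and set

$$c_j=4(n-j+1)^2\delta_j+\eta,\qquad h=\sum_{j=0}^nc_jh_j.$$

By Markov's inequality, with probability at least $1/2$ we have $\psi_j-\psi_{j-2}<c_j$ for all $0\le j\le n$. On this event, telescoping gives $\sum_{j=i}^nc_j>\psi_n-\psi_{i-2}$ for $0\le i\le n$.

Given $y\notin U_{n-1}$, let $i\ge0$ be least with $y\notin U_{i-1}$. Then $f(y)\ge\psi_{i-2}$, and $h_j(y)=0$ for $j\ge i$. On the same event,

$$(f-h)(y)\ge\psi_{i-2}-\sum_{j<i}c_j>\psi_n-\sum_{j\le n}c_j=\inf_{U_n}(f-h).$$

So the minimizer of $f-h$ lies in $U_{n-1}$ with probability at least $1/2$. By (G2),

$$\pi(U_{n-1})\ge\Phi(-\|h\|)\ge e^{-(\|h\|+2)^2}.$$

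Letting $\eta\to0$ gives

$$2^{-n\nu}\sqrt{\log\frac1{\pi(U_{n-1})}}\le2^{1-n\nu}+C\sum_{j\le n}(n-j+1)^22^{-(n-j)\nu}\delta_j.$$

The right-hand sides sum over $n$ to at most $C(1+\mu(x))$. For $\nu<1$ we have $\rho(x,y)\le C|x-y|^\nu$, so $I_\pi(x)$ is at most a constant times the sum of the left-hand sides. ∎

### A.4 Proof of Theorem 3

Given $\mathcal D_{t-1}$, the query $x_t$ is independent of $f$ and has the same law as $Z$. Hence $x_t\sim\pi$.

**Posterior variance at the optimum.** Let $\mathbf K_n$ be the kernel matrix of $x_1,\dots,x_n$. For any orthonormal basis $(e_i)$ of $\mathcal H$ and any $a>0$, Sylvester's identity and Hadamard's inequality give

$$\log\det(\mathbf I+a\mathbf K_n)\le\sum_i\log\Big(1+a\sum_{t\le n}e_i(x_t)^2\Big).\tag{6}$$

Take $a=\sigma^{-2}$ and an eigenbasis of $\int k_x\otimes k_x\,\pi(dx)$, so that $\mathbb Ee_i(x_t)^2=\lambda_i$. The left side of (6) equals

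$$\sum_{t\le n}\log\big(1+\sigma^{-2}s_{t-1}^2(x_t)\big)\ge\frac1{1+\sigma^2}\sum_{t\le n}s_{t-1}^2(x_t).$$

Jensen's inequality yields $\sum_{t\le n}\mathbb Es_{t-1}^2(x_t)\le n\varepsilon_n^2$. The terms equal $\mathbb Es_{t-1}^2(Z)$ and are nonincreasing in $t$. Therefore $\mathbb Es_{n-1}^2(Z)\le\varepsilon_n^2$.

**Reduction to the posterior error.** By Theorem 2(a) and Jensen's inequality, $\mu$ is $\pi$-integrable. Also, $\sup|\mathbb E[g\mid\mathcal D_t]|$ is bounded by a deterministic multiple of $\sum_{i\le t}|y_i-\mu(x_i)|$, so it is integrable by induction on $t$. With $w=\mathbb E[g\mid\mathcal D_{n-1}]-g$, we obtain

$$\mathbb E[f(x_n)-f(Z)]=\mathbb E[m_{n-1}(Z)-f(Z)]=\mathbb Ew(Z).$$

Given the data, $w$ is a centered GP with variance $s_{n-1}^2$, and its increments have standard deviation at most $\rho$.

**Chaining.** We use information-theoretic chaining, in the spirit of Asadi et al. (2018). Let $r_j=2^{-j}\varepsilon_n$. Given $f$ and the data, draw the points $Z_j$ independently from $\pi(\cdot\mid B(Z,r_j))$.

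For fixed $a,b\in\mathcal X$ and $\theta>0$,

$$\mathbb E\exp\big(\theta(w(a)-w(b))-\theta^2\rho(a,b)^2/2\big)\le1.$$

The conditional law of $(Z_j,Z_{j-1})$ has expected relative entropy at most $2H_\pi(r_j)$ with respect to $\pi\otimes\pi$. Also $\rho(Z_j,Z_{j-1})\le3r_j$. The Donsker–Varadhan inequality gives

$$\mathbb E[w(Z_j)-w(Z_{j-1})]\le\inf_{\theta>0}\Big(\frac{9\theta r_j^2}2+\frac{2H_\pi(r_j)}\theta\Big)=6r_j\sqrt{H_\pi(r_j)}.$$

The same argument bounds the expected absolute increment by $3r_j\sqrt{4H_\pi(r_j)+2\log2}$. This is summable and $w$ is continuous, so $w(Z_j)\to w(Z)$ in $L^1$.

For the first term, use $\mathbb E\exp(\theta w(a)-\theta^2s_{n-1}^2(a)/2)=1$ and $s_{n-1}(Z_0)\le s_{n-1}(Z)+r_0$. These give

$$\mathbb Ew(Z_0)\le\sqrt{2H_\pi(r_0)\,\mathbb Es_{n-1}^2(Z_0)}\le2\sqrt2\,r_0\sqrt{H_\pi(r_0)}.$$

Summing, $\mathbb Ew(Z)\le6\sum_{j\ge0}r_j\sqrt{H_\pi(r_j)}\le12\int_0^{\varepsilon_n}\sqrt{H_\pi(r)}\,dr$. ∎

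### A.5 Proofs of Theorem 4 and Corollary 1

**(a)** For $\mu\in\mathcal H$, let $\Psi(\mu)=\mathbb E\min(\mu+g)-\int\mu\,d\pi$. Then $\Psi(0)=-G$, and $\Psi(\mu)\le\min\mu-\int\mu\,d\pi\le0$. Lemma 1 and dominated convergence give

$$\nabla\Psi(\mu)=\int k_x\,(\pi_\mu-\pi)(dx),$$

whose norm is $\mathrm{MMD}(\pi_\mu,\pi)$. By the total variation bound in (G2), $\|\nabla\Psi(\mu)-\nabla\Psi(\mu')\|\le\|\mu-\mu'\|$.

The vector $k_{\hat z_j}-k_{z_j}$ has conditional expectation $\nabla\Psi(\mu_j)$ and norm at most 2. Hence

$$\mathbb E\Psi(\mu_{j+1})\ge\mathbb E\Psi(\mu_j)+\eta\,\mathbb E\|\nabla\Psi(\mu_j)\|^2-2\eta^2.$$

Summing over $j$ gives $\mathbb E\|\nabla\Psi(\hat\mu)\|^2\le G/(\eta J)+2\eta\le\varepsilon^2$.

For the norm, compare $Z$ with a minimizer of $\mu$. This gives $\int\mu\,d\pi_\mu\le\min\mu+G$, so $\langle\mu,\nabla\Psi(\mu)\rangle\le G$. Therefore

$$\mathbb E\|\mu_{j+1}\|^2\le\mathbb E\|\mu_j\|^2+2\eta G+4\eta^2.$$

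The claim follows from $J-1\le8G/\varepsilon^4$.

**(b)** Take continuous $\chi_i:\mathcal X\to[0,1]$ that attain 1 and vanish outside $A_i$. Take $h_i\in\mathcal H$ with $\sup|h_i-\chi_i|\le1/(4N)$. For $c$ in the probability simplex, put $\mu_c=-M\sum_ic_ih_i$.

The sets $E_i=\{c:\pi_{\mu_c}(A_i)\ge p_i\}$ cover the simplex, and they are closed by (G2). If $c_i=0$, then $\mu_c\ge-M/(4N)$ on $A_i$, whereas $\min\mu_c\le-3M/(4N)$. For large $M$, this implies

$$\pi_{\mu_c}(A_i)\le\mathbb P\big(\max g-\min g\ge M/(2N)\big)<p_i.$$

So $E_i$ misses the face $\{c_i=0\}$. By the Knaster–Kuratowski–Mazurkiewicz lemma, the $E_i$ have a common point. There $\pi_{\mu_c}(A_i)\ge p_i$ for all $i$, and equality holds because both sides sum to one. ∎

**Corollary 1.** We follow Bull (2011), with a determinant bound on the posterior variances. Put $R'=R+\|\mu\|$, $c=\Phi(-R')$ and $\Delta_t=f_t^*-\min f$. The interpolation bound $|f-m_t|\le R's_t$ implies

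$$c\,(f_t^*-f(x))^+\le\mathrm{EI}_t(x)\le(f_t^*-f(x))^++(R'+1)s_t(x).$$

Comparing $x_{t+1}$ with a minimizer of $f$ gives

$$\Delta_{t+1}\le(1-c)\Delta_t+(R'+1)s_t(x_{t+1}).\tag{7}$$

Enclose $\mathcal X$ in a cube. Take a sequence of distinct points in the cube whose first $N$ terms have fill distance $O(N^{-1/d})$, and orthonormalize their kernel sections. By the power function estimate of Wu & Schaback (1993), the resulting basis satisfies $\sup_x\sum_{i\ge N}e_i(x)^2\le CN^{-2\nu/d}$.

Suppose that $p$ steps have $s_t(x_{t+1})>\delta$. Removing observations increases posterior variances, so the kernel matrix of these $p$ queries has determinant at least $\delta^{2p}$. Apply (6) with $a=e/\delta^2$, and use concavity of the logarithm within dyadic blocks of indices:

$$p\le\sum_{l\ge0}2^l\log\big(1+Cp\delta^{-2}2^{-l(1+2\nu/d)}\big)\le C'(p\delta^{-2})^{d/(d+2\nu)}.$$

Thus $p\le C''\delta^{-d/\nu}$. For $\delta$ a suitable multiple of $n^{-\nu/d}$, at least half of the steps $t=1,\dots,n$ have $s_t(x_{t+1})\le\delta$. Since $\Delta_t$ is nonincreasing, (7) yields

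$$\Delta_{n+1}\le2R(1-c)^{n/2}+(R'+1)\delta/c.\qquad∎$$

### A.6 Proofs of Theorem 5 and Corollary 2

Normalize $\mu$ and write $V=V(x)$. The hypothesis on $V$ has two consequences as $|x|\to\infty$.

- Any fixed bounded neighbourhood of the origin, translated to $x$, has mass $e^{-(1+o(1))V}$. This includes $B(x,r)$ for fixed $r\le1$.
- Since $\rho$ is Hölder continuous, there are $c,\alpha>0$ with $\pi(B(x,s))\ge cs^\alpha e^{-2V}$ for all $s\le1$ and large $|x|$.

The density is positive and continuous, so $\mu$ is finite everywhere by Theorem 2(a).

**Upper bound.** Fix $\eta>0$ and $r=2^{1-J}\le1$, and let $B=B(x,r)$. The kernel vanishes at infinity, so the average of $f$ over sufficiently many well-separated fixed points has variance at most $\eta^2$. Let $b$ be its mean, and put $a=b+2\eta\sqrt V$. Since $F$ is at most this average, $\mathbb P(F>a)\le e^{-2V}=o(\pi(B))$.

On $\{Z\in B\}$ we have $F_B=F$. Hence $\mathbb P(F_B\le a)\ge\pi(B)/2$ for large $|x|$, and (G3) gives

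$$\mathbb EF_B\le a+\sqrt{2\log(2/\pi(B))}=(\sqrt2+2\eta+o(1))\sqrt V.$$

By (4), $\mu(x)\le\mathbb EF_B+9r\sqrt{2V}+O(1)$. Letting $|x|\to\infty$ and then $\eta,r\to0$ gives $\limsup\mu(x)/\sqrt{2V}\le1$.

**Lower bound.** Fix $\eta\in(0,1)$, and choose $L$ with $k(x,y)\le\eta$ whenever $|x-y|>L$. The variable $f(x)-F$ is 2-Lipschitz with mean $\mu(x)$. It is therefore below $\mu(x)+3$ with probability at least $1/2$.

Put $M=(\mu(x)+3)/(1-\eta)$. On that event, for $|y-x|>L$,

$$(f-Mk_x)(y)\ge F-M\eta>f(x)-M=(f-Mk_x)(x).$$

So the minimizer of $f-Mk_x$ lies within distance $L$ of $x$. By (G2),

$$e^{-(1+o(1))V}=\pi\{y:|y-x|\le L\}\ge\Phi(-M).$$

Hence $M\ge(1-o(1))\sqrt{2V}$. Letting $\eta\to0$ completes the proof. ∎

**Corollary 2.** For fixed data and $|x|\to\infty$, we have $s_n(x)\to1$ and $m_n(x)=\mu(x)+o(1)$. Since $\log\mathbb E(\xi-a)^+\sim-a^2/2$ as $a\to\infty$, Theorem 5 gives $\log\mathrm{EI}_n^\mu(x)\sim-V(x)$. Meanwhile $\mathrm{EI}_n^0(x)$ converges to a positive constant, and the claim follows. ∎
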